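# Abs-Normal NLPs and MPCCs under Reformulation: Which Stationary Points Can Be Removed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak, C- and M-stationarity are defined through constraint functions, and equivalent constraints can have different stationary points. We determine exactly which stationary points of an abs-normal NLP, or of a Mathematical Program with Complementarity Constraints (MPCC), can be removed by reformulation. Only a constraint qualification of Abadie type is assumed. The answer depends on the sets of descent directions at the points of the tangent cone. A point is M-stationary in every reformulation if and only if one of these sets is empty. It is C-stationary in every reformulation if and only if one of them is not contractible, and weakly stationary in every reformulation if and only if they have no common element. The first two statements are the extreme cases of a max–min formula that equates the best attainable multiplier index with the connectivity of the descent sets. As a consequence, removability of C-stationary points is undecidable. Finally, every compact piecewise linear problem with linear objective can be rewritten in its original variables so that its M-stationary points are precisely the limits of local minimizers.

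**Keywords:** abs-normal form, MPCCs, reformulations, stationarity concepts, C-index, simple homotopy

**AMS classification:** 90C30, 90C33, 90C46, 57Q10

## 1 Introduction

An abs-normal NLP is a problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)=0,\quad h(x)\ge 0 \tag{NLP}$$
whose constraints are evaluated through
$$g(x)=c_{\mathcal E}(x,|z|),\qquad h(x)=c_{\mathcal I}(x,|z|),\qquad z=c_{\mathcal Z}(x,|z|). \tag{ANF}$$
The functions $f,c_{\mathcal E},c_{\mathcal I},c_{\mathcal Z}$ are $C^1$ and $\partial_2c_{\mathcal Z}$ is strictly lower triangular, so $x$ determines the switching variables $z\in\mathbb R^s$. The constraints are *abs-linear* if $c_{\mathcal E},c_{\mathcal I},c_{\mathcal Z}$ are affine, and *homogeneous abs-linear* if these functions are linear.

Substituting $z=u-v$ and $|z|=u+v$ with $0\le u\perp v\ge0$ gives the counterpart MPCC. Conversely, $0\le G\perp H\ge 0$ is the abs-normal equation $G+H-|G-H|=0$. Both translations preserve the constraint qualification and the multipliers used below, so our results apply equally to MPCCs.

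Let $F$ be the feasible set and fix $x^*\in F$. Put $z^*=z(x^*)$, $\ell=f'(x^*)$ and $\alpha=\{i:z_i^*=0\}$, and let $c_{\mathcal A}$ collect the active inequalities. The linearized constraints are
$$\partial_1c_{\mathcal E}\,d+\partial_2c_{\mathcal E}\,\delta\zeta=0,\qquad
\partial_1c_{\mathcal A}\,d+\partial_2c_{\mathcal A}\,\delta\zeta\ge0,\qquad
\partial_1c_{\mathcal Z}\,d+\partial_2c_{\mathcal Z}\,\delta\zeta=\delta z, \tag{1}$$
where $\delta\zeta_i=|\delta z_i|$ for $i\in\alpha$ and $\delta\zeta_i=\operatorname{sign}(z_i^*)\delta z_i$ otherwise.

**Definition 1 (Abadie's Kink Qualification, see [12]).** AKQ holds at $x^*$ if the tangent cone $T=T_F(x^*)$ is the set of all $d$ for which (1) is solvable.

The definition in [12] uses the pairs $(d,\delta z)$. It is equivalent to ours because $z(\cdot)$ is locally Lipschitz with directional derivative $\delta z$, and it is equivalent to MPCC-ACQ by [12]. Abs-linear constraints satisfy AKQ everywhere. Under AKQ, $T$ is a finite union of convex polyhedral cones.

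Write $t^\pm=\max(\pm t,0)$. The systems
$$|x_2|=x_1^+\qquad\text{and}\qquad (x_1+x_2)^-=(x_1-x_2)^-,\quad |x_2|\ge x_1 \tag{2}$$
describe the same three rays in the plane. For the objective $x_1$, the origin is M-stationary in the first system and not even C-stationary in the second (Example 7). Thus some stationary points come from the way a problem is written. We ask which ones come from the problem itself.

### Literature

The abs-normal form is due to Griewank [9]. For weak and C-stationarity see [19], and for M-stationarity see [16, 7]. Hegerhorst-Schultchen, Kirches and Steinbach [12] compare four formulations of one abs-normal NLP. They show that Abadie-type qualifications agree for all four, and they transfer M-stationarity to the abs-normal setting. Their comparison is our starting point. Effects of particular liftings on M-stationarity are studied in [1, 2]. Other work sharpens the multiplier rule for a given formulation [8, 10]. In particular, Gfrerer [8] uses limiting normals to tangent cones.

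The closest earlier result is the critical point theory of Jongen, Rückmann and Shikhman [13]; see also [17, 21]. Under MPCC-LICQ, the topology of lower level sets changes only at C-stationary points, and a nondegenerate one contributes a cell whose dimension is its C-index. This theory passes from the multipliers of one regular formulation to topology. It does not say whether a topologically harmless stationary point can be removed.

Our descent sets correspond to the descending links of piecewise linear Morse theory [3]. Cohomological counterparts of the resulting notions of criticality are the truncated microsupports of [14] and Vichery's homological subdifferential [24]. Our construction uses Whitehead's simple homotopy theory [25] and Dowker's duality [6].

### Contributions

We define an integer $\kappa\in\{0,1,\dots,\infty\}$ that measures the connectivity of the descent sets of $\ell$ on $T$. The main result, Theorem 14, is the formula
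$$\max_{\text{reformulations}}\ \ \min_{\text{C-multipliers}}\ \#\{\text{biactive pairs with two negative multipliers}\}\;=\;\kappa .$$
Reformulations may rewrite the constraints and may add variables, provided that AKQ holds and the fibers over the original variables are contractible. The inequality "$\le$" links index and topology without any linear independence, Mangasarian–Fromovitz or nondegeneracy assumption. The inequality "$\ge$" is a converse to critical point theory: topology is the only obstruction.

The formula identifies the invariant content of M- and C-stationarity. We also identify that of weak stationarity, prove undecidability of the removal of C-stationary points, and remove all removable M-stationary points of a compact piecewise linear problem at once.

### Structure

Section 2 introduces the index, reformulations and descent sets. Section 3 bounds the index from above, and Section 4 constructs reformulations that attain the bound. Section 5 derives the characterizations of the stationarity concepts, and Section 6 concludes.

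## 2 Multipliers, Reformulations and Descent Sets

In this section we define the two sides of the max–min formula. From now on, AKQ is assumed at $x^*$.

### 2.1 Multipliers and Their Index

For $\lambda=(\lambda_{\mathcal E},\lambda_{\mathcal I},\lambda_{\mathcal Z})$ put
$$\eta^T=\lambda_{\mathcal E}^T\partial_2c_{\mathcal E}-\lambda_{\mathcal I}^T\partial_2c_{\mathcal I}+\lambda_{\mathcal Z}^T\partial_2c_{\mathcal Z},\qquad \mu^\pm=\eta\mp\lambda_{\mathcal Z}.$$
In the counterpart MPCC, $\mu^+$ and $\mu^-$ are the multipliers of $u$ and $v$.

**Definition 2 (Multipliers and Index).** We call $\lambda$ a *weak multiplier* if $\lambda_{\mathcal I}\ge0$, $\lambda_{\mathcal I}^Th(x^*)=0$, and
$$\ell+\lambda_{\mathcal E}^T\partial_1c_{\mathcal E}-\lambda_{\mathcal I}^T\partial_1c_{\mathcal I}+\lambda_{\mathcal Z}^T\partial_1c_{\mathcal Z}=0,\qquad (\lambda_{\mathcal Z})_i=\operatorname{sign}(z_i^*)\eta_i\quad(i\notin\alpha).$$
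It is a *C-multiplier* if also $\mu_i^+\mu_i^-\ge0$ for $i\in\alpha$. Its *index* is the number of $i\in\alpha$ with $\mu_i^+<0$ and $\mu_i^-<0$. We write $\operatorname{ind}(x^*)$ for the least index of a C-multiplier, and put $\operatorname{ind}(x^*)=\infty$ if there is none.

The index of a multiplier is the biactive part of the C-index of [13]. The point $x^*$ is weakly stationary if it has a weak multiplier, C-stationary if $\operatorname{ind}(x^*)<\infty$, and M-stationary if $\operatorname{ind}(x^*)=0$.

A *slope vector* is a $\xi\in[-1,1]^s$ with $\xi_i=\operatorname{sign}(z_i^*)$ for $i\notin\alpha$. Given $\xi$ and a direction $\dot x$, the *formal derivative* $\dot q$ of an expression $q$ is computed by the chain rule, with $\xi_i\dot z_i$ as the derivative of $|z_i|$.

We always write $\min(p,q)=\frac12(p+q-|p-q|)$ with a switching variable of its own. Longer minima are nested from the left, and maxima are treated likewise. The formal derivative of a minimum or maximum is then a convex combination of the formal derivatives of the arguments that attain it. We call the coefficients *weights*.

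**Lemma 3 (Slope Form of C-Stationarity).** For every C-multiplier there is a slope vector with the following properties.

(a) No direction satisfies $\ell\dot x<0$, $\dot g=0$ and $\lambda_{\mathcal I}^T\dot h\ge0$.

(b) Suppose that the multiplier has index $j$ and has a positive entry for a constraint $\min(\rho_1,\dots,\rho_r)\le0$. Then at most $j+1$ of the $\rho_i$ have positive weight.

*Proof.* Since $\mu_i^+\mu_i^-=\eta_i^2-(\lambda_{\mathcal Z})_i^2$, there is a slope vector with $\lambda_{\mathcal Z}=\Xi\eta$, where $\Xi=\operatorname{diag}(\xi)$. Then $\mu_i^\pm=(1\mp\xi_i)\eta_i$, so the index counts the $i$ with $\eta_i<0$ and $|\xi_i|<1$. Moreover,
$$\eta^T(I-\Xi\,\partial_2c_{\mathcal Z})=\lambda_{\mathcal E}^T\partial_2c_{\mathcal E}-\lambda_{\mathcal I}^T\partial_2c_{\mathcal I}.$$
Perturb the chain rule by using $\dot\zeta=\Xi\dot z+\varepsilon$ as the derivative of $|z|$. Then $(I-\Xi\partial_2c_{\mathcal Z})\dot\zeta=\Xi\partial_1c_{\mathcal Z}\dot x+\varepsilon$, and therefore
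$$\ell\dot x+\lambda_{\mathcal E}^T\dot g-\lambda_{\mathcal I}^T\dot h=\eta^T\varepsilon. \tag{3}$$
Taking $\varepsilon=0$ proves (a).

For (b), let $\nu>0$ be the entry in question. Put $m_1=\rho_1$ and $m_i=\min(m_{i-1},\rho_i)$, and give the switching variable $m_{i-1}-\rho_i$ the number $i$. Then $\dot m_i=\theta_i\dot m_{i-1}+(1-\theta_i)\dot\rho_i$ with $\theta_i=(1-\xi_i)/2$. By (3), $\eta_i=-\frac\nu2\prod_{l>i}\theta_l$. If $\rho_i$ and an earlier argument both have positive weight, then this product is positive and $0<\theta_i<1$. Hence each argument of positive weight, except the first, contributes to the index. ∎

### 2.2 Reformulations

**Definition 4 (Reformulation).** A *reformulation at $x^*$* is an abs-normal NLP in variables $(x,w)$ with objective $f(x)$, together with a feasible point $(x^*,w^*)$ at which AKQ holds. Its feasible set $\tilde F$, its tangent cone $\tilde T$ at $(x^*,w^*)$, and the projection $p(x,w)=x$ must satisfy:

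- (R1) For some neighborhood $U$ of $x^*$, $p$ maps $\tilde F\cap p^{-1}(U)$ onto $F\cap U$ with contractible fibers.
- (R2) $p$ maps $\tilde T$ onto $T$ with contractible fibers.

The reformulation is *tight* if all these fibers are compact and the fiber over $x^*$ is a single point. Stationarity and index of $x^*$ in the reformulation mean those of $(x^*,w^*)$.

**Remark 5.** The definition covers every rewriting of the constraints that keeps AKQ. It also covers the counterpart MPCC, for which both maps are homeomorphisms [12]. The condition on fibers prevents a lifting from cutting the feasible set open, as an arc does when it is mapped onto a circle. The slack equation $h(x)=|w|$ of [12] has disconnected fibers. It cannot remove stationary points, however, since every multiplier extends to it with $\mu^\pm=\lambda_{\mathcal I}\ge0$ on the new pairs.

### 2.3 Descent Sets

For a space $Y$, let $\gamma(Y)$ be the least $j\ge0$ such that some continuous map $S^{j-1}\to Y$ does not extend to the $j$-ball. Here $S^{-1}=\emptyset$, and $\gamma(Y)=\infty$ if there is no such $j$. Thus $\gamma\ge1$ means nonempty, $\gamma\ge2$ means path connected, and $\gamma\ge k$ means $(k-2)$-connected. Our spaces have the homotopy type of finite complexes, so $\gamma=\infty$ means contractible.

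**Definition 6 (Descent Sets).** For $d\in T$ let
$$D(d)=\{e\in T_T(d):\ell e<0\},\qquad\text{and put}\qquad \kappa=\kappa(T,\ell)=\min_{d\in T}\gamma(D(d)).$$

B-stationarity is the condition $D(0)=\emptyset$. If $\ell d\ne0$, then $T_T(d)$ is invariant under translation by $\mathbb Rd$. In that case $D(d)\cong(T_T(d)\cap\ker\ell)\times(-\infty,0)$ is contractible. So only directions with $\ell d=0$ matter for $\kappa$.

**Example 7.** In (2), $D(0)$ is an open ray and $\kappa=\infty$. For the first system take $z=x$ and $c_{\mathcal E}=|z_2|-\frac12(x_1+|z_1|)$. Then $\lambda_{\mathcal E}=1$, $\lambda_{\mathcal Z}=(-\frac12,0)$ is a C-multiplier of index $0$.

In the second system, the formal derivative of the equation reads $\theta(\dot x_1+\dot x_2)=\theta'(\dot x_1-\dot x_2)$ with $\theta,\theta'\ge0$. It has a solution with $\dot x_1=-1$ and $|\dot x_2|\le1$, and this solution also satisfies the formal derivative of the inequality. By Lemma 3(a) there is no C-multiplier.

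## 3 Stationarity Forced by the Descent Sets

In this section we show that no reformulation has index above $\kappa$. We use the nerve theorem in two forms [4, Theorems 10.6 and 10.7], [5]. If a finite cover by compact convex sets, or a finite open cover of a triangulable space, has only empty or contractible intersections, then the space is homotopy equivalent to the nerve. If such an open cover has a contractible nerve and all its nonempty intersections satisfy $\gamma\ge k$, then the space satisfies $\gamma\ge k$.

### 3.1 A Single Formulation

**Theorem 8 (Index Bound).** Under AKQ, $\operatorname{ind}(x^*)\le\kappa(T,\ell)$.

*Proof.* Let $k$ be an integer with $1\le k\le\operatorname{ind}(x^*)$. For $d\in T$, the cone $T_T(d)$ is described by a system of the form (1) with smaller sets $\alpha$ and $\mathcal A$. Every C-multiplier of that system is a C-multiplier at $x^*$ of the same index. The argument below uses only the system and its multipliers, so it suffices to prove $\gamma(D(0))\ge k$.

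*Step 1: A penalty function.* Use the variables $y=(d,(\delta z_i)_{i\notin\alpha},u,v)$, with $\delta z_i=u_i-v_i$ and $\delta\zeta_i=u_i+v_i$ for $i\in\alpha$. Then (1) defines a convex polyhedral cone $P$. Let $Z=\{y:0\le u\perp v\ge0\}$. We identify $T$ with $Z\cap P$ and extend $\ell$ by zeros.

Let $\mathcal M$ consist of the vectors $(0,0,\mu^+,\mu^-)$ with all $\mu_i^+\mu_i^-\ge0$ and fewer than $k$ negative pairs. By Farkas' lemma, $\operatorname{ind}(x^*)\ge k$ means $\ell\notin P^*+\mathcal M$, where $P^*$ is the dual cone. This sum is a finite union of polyhedral cones, so $\ell$ has a distance $\delta>0$ from it. For $r>0$ consider the strongly convex $C^1$ function
$$\psi_r(y)=\ell y+\tfrac12\|y\|^2+\tfrac r2\operatorname{dist}(y,P)^2 .$$
We claim that
$$\gamma\bigl(Z\cap\{\psi_r\le t\}\bigr)\ge k\qquad\text{for all }t\ge-\delta^2/2. \tag{4}$$

*Step 2: A cubical model.* For $\epsilon\in\{-1,0,1\}^\alpha$, let $Z_\epsilon\subseteq Z$ be the convex cone on which $u_i=0$ unless $\epsilon_i=1$, and $v_i=0$ unless $\epsilon_i=-1$. Let $y_\epsilon$ minimize $\psi_r$ on $Z_\epsilon$. Let $Q_\epsilon$ be the face of $[-1,1]^\alpha$ on which coordinate $i$ equals $\epsilon_i$ whenever $\epsilon_i\neq0$. Smaller faces correspond to larger cones. Hence the faces with $\psi_r(y_\epsilon)\le t$ form a subcomplex $Q(t)$.

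Cover $Z\cap\{\psi_r\le t\}$ by its intersections with the cones $Z_\epsilon$, $\epsilon\in\{\pm1\}^\alpha$. Cover $Q(t)$ by the open stars of its vertices. In both covers, a family intersects exactly when the smallest cube face containing its vertices lies in $Q(t)$. The intersections are convex or star-shaped, so the two spaces are homotopy equivalent.

*Step 3: From $Q(t)$ to the cube.* Fix one of the minimizers $y$. Then $\nabla\psi_r(y)=(0,0,\mu^+,\mu^-)$ with $\mu_i^+u_i=\mu_i^-v_i=0$. By the optimality conditions on the cones $Z_\epsilon$, the relative interiors of the faces with $y_\epsilon=y$ form a block $\prod_iJ_i$ with these factors:

- If $(u_i,v_i)\ne0$, then $J_i=\{\operatorname{sign}(u_i-v_i)\}$.
- Otherwise $J_i$ is the interval from $-1$ to $1$, and it contains the endpoint $\pm1$ if and only if $\mu_i^\pm\ge0$.

All other faces in the closure of the block have strictly smaller minimal values. We can therefore build the cube from $Q(t)$ by adding blocks in order of increasing $\psi_r(y)$.

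Suppose that some $J_i$ is half-open. The closure of the block minus the block then deformation retracts, along coordinate $i$, onto a facet. So a contractible set is attached along a contractible set, which is a homotopy equivalence.

Otherwise all $\mu_i^+\mu_i^-\ge0$. Up to homotopy, the block attaches a $j$-cell, where $j$ is the number of open factors, that is, of negative pairs. If $j<k$, then with the projection $\Pi_P$ onto $P$,
$$\ell+y=\nabla\psi_r(y)+r(\Pi_Py-y)\in\mathcal M+P^*,$$
so $\|y\|\ge\delta$. Also $0=\langle\nabla\psi_r(y),y\rangle=\ell y+\|y\|^2+r\operatorname{dist}(y,P)^2$. This gives $\psi_r(y)\le-\delta^2/2\le t$, so the block already belongs to $Q(t)$.

Thus the contractible cube arises from $Q(t)$ by attaching only cells of dimension at least $k$. This proves (4).

*Step 4: Passage to the limit.* Let $j<k$ and let $\chi:S^{j-1}\to D(0)$ be continuous. After scaling $\chi$, there is $t\in[-\delta^2/2,0)$ with $\ell y+\frac12\|y\|^2\le t$ on its image. By (4), $\chi$ extends to the ball within $Y_r=Z\cap\{\psi_r\le t\}$ for every $r$.

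The compact sets $Y_r$ decrease as $r\to\infty$, and their intersection lies in $D(0)$. Let $\rho$ retract an open neighborhood of the polyhedral set $Z\cap P$ onto it. For large $r$ we have $Y_r\subseteq\rho^{-1}(D(0))$. Composing the extension with $\rho$ extends $\chi$ within $D(0)$. ∎

### 3.2 Passing to a Reformulation

**Lemma 9.** Every reformulation satisfies $\kappa(\tilde T,\ell p)\le\kappa(T,\ell)$.

*Proof.* Put $k=\kappa(\tilde T,\ell p)$ and assume $k\ge1$, so that $\ell\neq0$. Choose a central hyperplane arrangement for which $\tilde T$ is a union of relatively open cells. Choose a second one in $\mathbb R^n$, containing $\ker\ell$, for which the images of these cells are unions of cells. Add the preimages of its hyperplanes to the first arrangement. Now $p$ maps each cell of $\tilde T$ onto a cell of $T$, and its closure onto the closure of that cell. Below, $p$ is restricted to $\tilde T$.

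For a cell $S$ of $T$ or $\tilde T$, let $\operatorname{St}S$ be the union of the cells of that cone whose closures contain $S$. It is relatively open and star-shaped about each point of $S$. A nonempty intersection $\operatorname{St}S\cap\operatorname{St}S'$ is the star of the cell containing the midpoints of segments from $S$ to $S'$.

Fix a cell $S$ of $T$ and $d\in S$. The stars of the cells $\tilde S$ over $S$ cover $p^{-1}(\operatorname{St}S)$, and this cover is closed under nonempty intersections. The sets $\operatorname{St}\tilde S\cap p^{-1}(d)$ are star-shaped and cover the fiber $p^{-1}(d)$ with the same nerve. By (R2), this nerve is contractible. Hence so is $p^{-1}(\operatorname{St}S)$.

Now let $\ell d=0$ and $O=\operatorname{St}S\cap\{\ell<0\}$. Homotheties with center $d$ show that $O\simeq D(d)$. The stars of the cells in $O$ cover $O$, and their preimages are contractible by the preceding paragraph. Thus $O\simeq p^{-1}(O)$.

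Finally, $p^{-1}(O)$ is covered by the sets $\operatorname{St}\tilde S\cap\{\ell p<0\}$ with $\tilde S$ over $S$. Each is homotopy equivalent to a descent set of $\tilde T$, so it is nonempty and has $\gamma\ge k$. The nerve of this cover is the contractible nerve found above. Therefore $\gamma(D(d))=\gamma(p^{-1}(O))\ge k$. ∎

## 4 Optimal Reformulations

In this section we construct a reformulation of index at least $k$ whenever $1\le k\le\kappa$. The value $k=\infty$ is allowed. By Lemma 3(b), a multiplier of index below $k$ involves at most $k$ terms of a disjunction. We therefore lift $T$ to a union of pieces of which any $k$ have a common descent direction.

### 4.1 Neighborly Expansions

Complexes are finite abstract simplicial complexes and contain the empty set. An *elementary expansion* adds two simplices $\varphi\ne\emptyset$ and $\varphi\cup\{v\}$ when all other faces of $\varphi\cup\{v\}$ are present. We write $X\nearrow N$ for a sequence of these, and then say that $N$ *collapses* to $X$. A complex is *collapsible* if it collapses to a vertex. It is *$k$-neighborly* if every set of at most $k$ vertices is a simplex.

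We use the following classical facts.

- (T1) Deleting a nonempty simplex whose link is a cone, together with all simplices containing it, is a collapse. Adding a cone with a new apex over a collapsible subcomplex is an expansion. A simplicial mapping cylinder collapses to its target, and a prism to either end. If $X\nearrow N$, then the barycentric subdivisions satisfy $\operatorname{sd}X\nearrow\operatorname{sd}N$. See [25].
- (T2) Homotopy equivalent simply connected complexes are, up to isomorphism, joined by a finite sequence of elementary expansions and collapses [25].
- (T3) A piecewise linear surjection between compact polyhedra with contractible fibers is a homotopy equivalence [22].

**Lemma 10 (Neighborly Expansion).** If $\gamma(X)\ge k\ge1$, then $X\nearrow N$ for some $k$-neighborly complex $N$. Moreover, $N$ can be chosen so that every new simplex with all its vertices in $X$ has at most $k$ vertices.

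*Proof.* Say that a complex has property (E) if it has a collapsible subcomplex $Q$ containing all simplices with fewer than $k$ vertices. Adding a single simplex with at least $k$ vertices preserves (E). So does an elementary expansion: add both new simplices to $Q$ if $|\varphi|<k$, and keep $Q$ otherwise.

We first find $M$ with (E) such that $X\nearrow M$ and $X$ is an induced subcomplex of $M$. For $k\le2$ take $M=X$, with a vertex or a spanning tree as $Q$.

For $k\ge3$, the complex $X$ is simply connected. It is homotopy equivalent to a finite CW complex with one vertex and no other cells of dimension below $k-1$ [11, Proposition 4C.1]. Build a simplicial model $X'$ of this CW complex cell by cell. Represent the attaching map of a $j$-cell by a simplicial map from an iterated barycentric subdivision $S$ of the boundary of a $j$-simplex. Add its mapping cylinder and then a cone over $S$. Since $S$ is shellable, $S$ minus a suitable facet is collapsible. By (T1), the whole step consists of expansions and the addition of one simplex with $j+1\ge k$ vertices. Hence $X'$ has (E).

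By (T2), there is a sequence $X=X_0,\dots,X_m\cong X'$ of elementary moves. Let $M$ be the union of the complexes $X_i\times\{i\}$ and the triangulated prisms $(X_i\cap X_{i+1})\times[i,i+1]$. Collapsing successively from one end shows that $M$ collapses to the other end. So $X\nearrow M$ and $X'\nearrow M$. In particular $M$ has (E), and $X=X_0\times\{0\}$ is induced in it.

Now add to $M$ a cone over $Q$ with a new apex $w$. For each non-simplex $\beta$ of $M$ with at most $k$ vertices, in order of increasing size, add $\beta$ and $\beta\cup\{w\}$. This is an elementary expansion, because each proper subset of $\beta$ either lies in $Q$ or was added earlier together with its cone. The resulting complex $N$ has the stated properties. ∎

### 4.2 Lifting the Tangent Cone

The lifting is described by the following data:

- a complex $K$ on a vertex set $I=I_0\sqcup I_+$, with induced subcomplex $K_0$ on $I_0$;
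- a complex $N$ on a vertex set $W$;
- labels $\sigma_v\in K_0$ for $v\in W$, such that every simplex of $K_0$ lies in some label.

Let $y=(a,b,c)$ have coordinates indexed by $I_0$, by $I_+$, and by the nonempty simplices $\beta$ of $N$. Put $\hat\ell y=\sum_ib_i-\sum_\beta c_\beta$. Define the cone $\hat T$ by
$$a\ge0,\qquad c\ge0,\qquad \min\Bigl(b_i,\sum_\beta c_\beta\Bigr)=0\quad(i\in I_+), \tag{5a}$$
$$\min_{\tau\in K}\ \sum_{i\in I\setminus\tau}y_i\le0, \tag{5b}$$
$$\min_{v\in W}\Bigl(\sum_{i\in I_0\setminus\sigma_v}a_i+\sum_{\beta\not\ni v}c_\beta\Bigr)\le0. \tag{5c}$$

**Lemma 11 (Lifted Cone).** Let $\kappa(T,\ell)\ge k\ge1$. Then there are data as above, with $N$ $k$-neighborly, and a homogeneous abs-linear map $\pi$ such that:

(a) $\pi$ maps $\hat T$ onto $T$ with compact contractible fibers, and the fiber over $0$ is $\{0\}$;

(b) $\ell\dot\pi=\hat\ell\dot y$ for every slope vector and every direction $\dot y$.

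*Proof. Step 1: Triangulation.* Choose a simplicial fan with union $T$ such that $\ell$ does not change sign on any cone. The cones on which $\ell\ge0$ define $K$. Scale their generators so that $\ell r_i=0$ for $i\in I_0$ and $\ell r_i=1$ for $i\in I_+$.

Let $V$ be the set of the remaining cones. For $v\in V$, let $\sigma_v$ be its face in $\ker\ell$, and pick $r_v$ in its relative interior with $\ell r_v=-1$. Let $L$ be the complex of chains in $V$. Subdivide the fan at the rays $r_v$ in order of decreasing dimension. The resulting cones are those of $K$ and the $\sigma\cup\beta$ with $\emptyset\ne\beta\in L$ and $\sigma\subseteq\sigma_v$ for all $v\in\beta$.

For any complex $N$ with labeled vertices and any $\sigma\in K_0$, let $N_\sigma$ be the subcomplex induced by the vertices with $\sigma\subseteq\sigma_v$. Take $d$ in the relative interior of the cone $\sigma$. Then $T_T(d)$ is the sum of the span of $\sigma$ and the cone over its link. An element is a descent direction exactly when it has a positive coordinate in $V$. Shrinking the other coordinates shows $D(d)\simeq L_\sigma$. Hence
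$$\gamma(L_\sigma)\ge k\qquad\text{for all }\sigma\in K_0.$$
In particular, every $\sigma\in K_0$ lies in a label.

*Step 2: Making $L$ neighborly.* Start with $N=L$ and process the $\sigma\in K_0$ in order of decreasing size. We maintain two properties: $L_\rho\nearrow N_\rho$ for all $\rho\in K_0$, and $N_\rho$ is $k$-neighborly for all processed $\rho$. To process $\sigma$, apply Lemma 10 to $N_\sigma$, give the new vertices the label $\sigma$, and add the new simplices to $N$.

Every new simplex $\beta$ satisfies $\bigcap_{v\in\beta}\sigma_v=\sigma$. This is clear if $\beta$ has a new vertex. Otherwise $|\beta|\le k$. If the intersection were some $\rho\supsetneq\sigma$, then $\beta$ would already belong to the $k$-neighborly complex $N_\rho$.

Consequently $N_\rho$ undergoes the same expansions as $N_\sigma$ if $\rho\subseteq\sigma$, and is unchanged otherwise. Both properties persist. After the last step, $N=N_\emptyset$ is $k$-neighborly.

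*Step 3: Dualization.* Let $\hat N_\sigma$ be the complex of all families $B$ of nonempty simplices of $N$ that share a vertex $v$ with $\sigma\subseteq\sigma_v$. This is a Dowker complex [6]. We show that it collapses to $\operatorname{sd}N_\sigma$; compare [15].

First delete the vertices $\beta\notin N_\sigma$. The link of such a vertex is a cone with apex $\{v\in\beta:\sigma\subseteq\sigma_v\}$.

Next delete the edges $\{\beta,\beta'\}$ whose ends are incomparable under inclusion, in order of decreasing $|\beta|+|\beta'|$. We claim that the current link of such an edge is a cone with apex $\beta\cap\beta'$. Otherwise some family $B\supseteq\{\beta,\beta'\}$ is present while an edge $\{\beta\cap\beta',\beta''\}$ with $\beta''\in B$ has been deleted. Then $\beta''$ contains neither $\beta$ nor $\beta'$, and it is not contained in both. Say it is incomparable with $\beta$. The edge $\{\beta,\beta''\}\subseteq B$ has larger total size than the deleted edge, so it was deleted even earlier. This is a contradiction.

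Exactly the chains remain. With (T1) and Step 2 we obtain
$$\operatorname{sd}L_\sigma\nearrow\operatorname{sd}N_\sigma\nearrow\hat N_\sigma. \tag{6}$$

*Step 4: Assembling the collapses.* Define the complexes
$$K'=K\cup\{\sigma\cup B:\sigma\in K_0,\ B\in\operatorname{sd}L_\sigma\},\qquad
\hat K=K\cup\{\sigma\cup B:\sigma\in K_0,\ B\in\hat N_\sigma\},$$
and write $\operatorname{cone}J=\{y\ge0:\operatorname{supp}y\in J\}$.

We have $\hat T=\operatorname{cone}\hat K$. Indeed, (5a) says that $y\ge0$ and that $b=0$ or $c=0$. If $c=0$, then (5b) is the support condition and implies (5c). If $c\ne0$, then (5c) is the support condition and implies (5b).

Define a linear map $\Lambda$ on unit vectors as follows. Send $e_i$ to $r_i$ for $i\in I$. Send $e_\beta$ to the mean of the $r_v$, $v\in\beta$, if $\beta\in L$, and to any vector with $\ell$-value $-1$ otherwise. Then $\ell\Lambda=\hat\ell$, and by Step 1, $\Lambda$ maps $\operatorname{cone}K'$ homeomorphically onto $T$.

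Process the $\sigma\in K_0$ again in order of decreasing size. For each elementary collapse $(B,B\cup\{\beta\})$ from (6), remove $\varphi=\sigma\cup B$ and $\varphi\cup\{\beta\}$. No other current simplex contains $\varphi$. Indeed, $B\ne\emptyset$ excludes vertices of $I_+$, and each $\rho\supsetneq\sigma$ is by now joined only to $\operatorname{sd}L_\rho\subseteq\operatorname{sd}L_\sigma$, which does not contain $B$. These steps collapse $\hat K$ to $K'$.

*Step 5: Retractions.* For such a step put $q=\sum_{i\in\varphi}e_i-|B|\,e_\beta$. Then $\hat\ell q=0$. Consider
$$y\ \longmapsto\ y-\bigl(\min_{i\in\varphi}y_i\bigr)\,q. \tag{7}$$
On the cone over the current complex, this map moves only points whose support is $\varphi$ or $\varphi\cup\{\beta\}$. It retracts that cone onto the cone over the collapsed complex. The fiber over $y'$ is the segment $\{y'+tq:0\le t\le y'_\beta/|B|\}$ if $\operatorname{supp}y'\subseteq\varphi\cup\{\beta\}$, and is $\{y'\}$ otherwise. Only $0$ is mapped to $0$, so the retraction is proper by homogeneity.

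Let $\pi$ be the composition of all maps (7), followed by $\Lambda$. Repeated use of (T3) gives (a). The identities $\hat\ell q=0$ and $\ell\Lambda=\hat\ell$ give (b). ∎

### 4.3 The Model Problem

**Theorem 12 (Index of the Model Problem).** With the data of Lemma 11, the origin has index at least $k$ in
$$\min_{x,y}\ \ell x\quad\text{s.t.}\quad x=\pi(y),\quad\text{(5a)–(5c)}.$$

*Proof.* Suppose that a C-multiplier has index below $k$, and take its slope vector from Lemma 3. If the entry for (5c) is positive, let $\beta$ be the set of $v\in W$ with positive weight. By Lemma 3(b), $|\beta|\le k$, so $\beta\in N$. If the entry is zero, take any nonempty $\beta\in N$.

The equations in (5a) have formal derivatives $\theta_i\dot b_i+(1-\theta_i)\sum_{\beta'}\dot c_{\beta'}$ with $\theta_i\in[0,1]$. Put $\dot a=0$ and distinguish two cases.

- If $\theta_i=0$ for some $i$, take $\dot b=-e_i$ and $\dot c=0$.
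- Otherwise take $\dot c=e_\beta$ and $\dot b_i=-(1-\theta_i)/\theta_i$ for all $i\in I_+$.

Finally put $\dot x=\dot\pi$. All equations then have formal derivative zero. We have $\dot c\ge0$, and the left side of (5b) has nonpositive formal derivative because $\dot a=0$ and $\dot b\le0$. Each term of (5c) with $v\in\beta$ has derivative zero. Hence $\lambda_{\mathcal I}^T\dot h\ge0$. But $\ell\dot x=\hat\ell\dot y\le-1$, which contradicts Lemma 3(a). ∎

### 4.4 From the Tangent Cone to the Feasible Set

**Lemma 13 (Transfer).** Let $\hat T$ be given by homogeneous abs-linear constraints. Let $\pi$ be homogeneous abs-linear and map $\hat T$ onto $T$ with contractible fibers. Then there is a reformulation at $x^*$ that has the same index as the origin in
$$\min_{x,y}\ \ell x\quad\text{s.t.}\quad x=\pi(y),\quad y\in\hat T, \tag{8}$$
and that has a weak multiplier if and only if (8) has one. It is tight if the fibers of $\pi$ in $\hat T$ are compact. Its constraints are abs-linear if those of (NLP) are.

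*Proof.* Translate so that $x^*=0$. If the constraints of (NLP) are abs-linear, then $F$ and $T$ agree near $0$. In that case (8) with objective $f$ is the required reformulation.

In general, write $\hat T$ as a finite union of convex polyhedral cones $C$ on which $\pi$ is linear. Choose a complete simplicial fan in $\mathbb R^n$ such that each $\pi(C)$ is a union of its cones. Write $x=\sum_ip_i(x)r_i$ in the nonnegative coordinates of this fan. Scale the generators so that the $p_i$ are $1$-Lipschitz.

Choose unit vectors $d_j\in T$ such that every unit vector $d\in T$ is the limit of a subsequence lying in the same relatively open cone as $d$. By the definition of $T$, there are $\tau_j\searrow0$ and $x_j\in F$ with $\|x_j-\tau_jd_j\|\le\tau_j/j$. Also $\operatorname{dist}(x,T)=o(\|x\|)$ on $F$. Hence there are a closed ball $U$ around $0$ and a $C^1$ function $\omega\ge0$ with $\omega(0)=0$, $\omega'(0)=0$ and
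$$\omega(x)\ge\operatorname{dist}(x,T)\ \text{ on }F\cap U,\qquad \omega(x_j)\ge\|x_j-\tau_jd_j\|\ \text{ for large }j.$$
To obtain it, bound both errors by $\|x\|\,\epsilon(\|x\|)$ with $\epsilon$ continuous, nondecreasing and $\epsilon(0)=0$. Then take $\omega(x)=\int_0^{2\|x\|}\epsilon(t)\,dt$.

Define
$$R(x)=\sum_i\bigl(p_i(x)-\omega(x)\bigr)^+r_i .$$
Then $\|x-R(x)\|_\infty\le\Gamma\omega(x)$ with $\Gamma=\sum_i\|r_i\|_\infty$. If $\|x-d\|\le\omega(x)$, then $R(x)$ lies in the smallest closed cone of the fan containing $d$. In particular $R(F\cap U)\subseteq T$.

The set
$$\tilde F=\{(x,y):x\in F\cap U,\ y\in\hat T,\ \pi(y)=R(x)\}$$
is closed, so it is the zero set of a smooth function $\vartheta\ge0$. It is therefore the feasible set of
$$\min_{x,y} f(x)\quad\text{s.t.}\quad y\in\hat T,\qquad \pm\bigl(x-\pi(y)\bigr)\le\Gamma\omega(x)\mathbf 1,\qquad\vartheta(x,y)=0.$$
Condition (R1) holds by construction. Since $\omega'(0)=0$ and $\vartheta'(0,0)=0$, the linearized constraints at the origin are those of (8), with $x=\pi(y)$ split into two inequalities. This proves the assertions on multipliers.

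It remains to show that $(\pi(y),y)$ is tangent to $\tilde F$ for every $y\in\hat T$. This gives both AKQ and (R2). If $\pi(y)=0$, the ray through $(0,y)$ lies in $\tilde F$. Otherwise scale $y$ so that $d=\pi(y)$ is a unit vector, and choose $C\ni y$. Along the subsequence belonging to $d$ we have $R(x_j)\in\pi(C)$ and $R(x_j)/\tau_j\to d$. Hoffman's error bound gives $y_j\in C$ with $\pi(y_j)=R(x_j)$ and $y_j/\tau_j\to y$. For large $j$ the points $(x_j,y_j)$ lie in $\tilde F$, and they generate the tangent $(d,y)$.

All fibers in (R1) and (R2) are fibers of $\pi$. If these are compact, then the one over $0$ is a compact cone and hence a point. ∎

## 5 Invariant First Order Stationarity Concepts

In this section we combine the two bounds and treat the individual stationarity concepts.

### 5.1 M-Stationarity and C-Stationarity

**Theorem 14 (Max–Min Formula).** Let AKQ hold for (NLP) at $x^*$. Then the largest index of $x^*$ over all reformulations equals $\kappa(T,\ell)$. It is attained by a tight reformulation, whose constraints can be taken abs-linear if those of (NLP) are.

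*Proof.* Theorem 8, applied to a reformulation, and Lemma 9 bound its index by $\kappa$. If $\kappa=0$, then (NLP) itself attains the bound. Otherwise apply Lemma 11, Theorem 12 and Lemma 13 with $k=\kappa$. ∎

Let $N_T(0)$ denote the limiting normal cone of $T$ at the origin.

**Corollary 15 (Invariant M- and C-Stationarity).** Let AKQ hold at $x^*$.

(a) The point $x^*$ is M-stationary in every reformulation if and only if some $D(d)$ is empty. This is equivalent to $-\nabla f(x^*)\in N_T(0)$.

(b) The point $x^*$ is C-stationary in every reformulation if and only if some $D(d)$ is not contractible. The empty set counts as not contractible.

*Proof.* These are the cases $\kappa=0$ and $\kappa<\infty$ of Theorem 14. The set $D(d)$ is empty exactly when $-\nabla f(x^*)$ is a regular normal to $T$ at $d$. There are finitely many such regular normal cones, and their union is $N_T(0)$. ∎

Condition (a) can be checked by finitely many linear programs. Condition (b) behaves very differently.

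**Corollary 16 (Undecidability).** Consider problems with linear objective, abs-linear constraints and rational data. No algorithm decides whether a given feasible point of such a problem is C-stationary in every reformulation.

*Proof.* Given a complex $L$, consider
$$\min\ -\sum_vx_v\quad\text{s.t.}\quad x\ge0,\qquad\min_{\tau\in L}\sum_{v\notin\tau}x_v\le0$$
at the origin. Here $D(0)\simeq L$, and $\ell d\ne0$ for all other $d\in T$. So $\kappa=\gamma(L)$. By Corollary 15(b), the algorithm would decide contractibility of finite complexes. This is impossible by a theorem of Novikov; see [23, Appendix]. ∎

The same example shows that every value of $\kappa$ occurs. It also shows that homology cannot replace homotopy. If $L$ is acyclic but not simply connected, then all descent sets are acyclic, yet every reformulation has a C-multiplier of index at most $2$.

### 5.2 Weak Stationarity

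C-stationarity is named after Clarke. It is weak stationarity, however, whose invariant content is Clarke's normal cone condition.

**Theorem 17 (Invariant Weak Stationarity).** Let AKQ hold at $x^*$. Then $x^*$ is weakly stationary in every reformulation if and only if $\bigcap_{d\in T}D(d)=\emptyset$. This is equivalent to $-\nabla f(x^*)\in\operatorname{conv}N_T(0)$.

*Proof.* Suppose that a reformulation has no weak multiplier. By Farkas' lemma, its linearized constraints have a solution $\tilde e$ with $\ell p\tilde e<0$ for which all active switching components vanish. Then $\tilde T+\mathbb R_+\tilde e\subseteq\tilde T$. Projecting gives $T+\mathbb R_+e\subseteq T$ for $e=p\tilde e$. So $e$ lies in every $D(d)$.

Conversely, let $e$ lie in every $D(d)$. Near each $d\in T$, the set $T$ agrees with $d+T_T(d)$. Since $T$ is closed, it follows that $T+\mathbb R_+e\subseteq T$. Put $\hat T=T\times\mathbb R_+$, with $T$ described by (1), and $\pi(d,\tau)=d+\tau e$. The fiber over $x\in T$ corresponds to the interval $\{\tau\ge0:x-\tau e\in T\}$ and is contractible. In (8), the descent direction $(x,d,\tau)=(e,0,1)$ satisfies all constraints and keeps all switching variables at zero. So (8) has no weak multiplier, and Lemma 13 applies.

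Finally, $\bigcap_dT_T(d)$ is the Clarke tangent cone of $T$ at $0$, which is the polar of $N_T(0)$ [18, Theorems 6.26 and 6.28]. The cone $\operatorname{conv}N_T(0)$ is polyhedral and hence closed. Taking polars gives the last assertion. ∎

**Remark 18.** The three concepts would lose their distinct meaning if reformulations only had to satisfy a qualification of Guignard type. Let $x^*=0$ and $\operatorname{conv}T=\{x:Ax\le0\}$ with rows of unit length. Take $\omega$ as in Lemma 13 and a smooth $\vartheta\ge0$ with zero set $F$. The smooth constraints $Ax\le\omega(x)\mathbf 1$, $\vartheta(x)=0$ describe $F$ near $0$ and satisfy Guignard's condition there. They admit a multiplier exactly when $x^*$ is B-stationary.

### 5.3 A Global Reformulation for M-Stationarity

For piecewise linear problems, one formulation removes all removable M-stationary points, and it needs no variables $w$.

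**Theorem 19 (M-Stationary Points and Local Minimizers).** Let $F\subset\mathbb R^n$ be a finite union of polytopes and let $\ell$ be linear. Then $F$ is described by one abs-linear inequality for which the M-stationary points of $\ell$ form exactly the closure of the set of local minimizers. For $\ell$ outside a finite union of hyperplanes, they are exactly the local minimizers.

*Proof.* Every continuous piecewise affine function has a max–min representation [20] and hence an abs-linear one. If $\ell=0$, use the inequality $\operatorname{dist}_\infty(x,F)\le0$. Otherwise choose coordinates with $\ell x=x_1$, and triangulate $F$.

For a simplex $S$, let $G$ be its face on which $x_1$ is minimal. If some simplex contains $G$ and a lower vertex $v$, append $\operatorname{conv}(G\cup\{v\})$ to $S$, replace $G$ by $\{v\}$, and repeat. This ends with a set $S^\downarrow\subseteq F$ whose lowest face $G$ has no lower neighboring vertex. The relative interior of this $G$ consists of local minimizers.

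The polytopes forming $S^\downarrow$ lie over consecutive intervals of $x_1$, and adjacent ones have the same slice at their common level. Hence
$$S^\downarrow=\{x:\ t_0\le x_1\le t_1,\ \ A_j(x_1,\dots,x_{j-1})\le x_j\le B_j(x_1,\dots,x_{j-1}),\ j=2,\dots,n\}.$$
Here $A_j\le B_j$ are the extreme values of $x_j$ on $S^\downarrow$ when the earlier coordinates are fixed. They are continuous and piecewise affine on the projection of $S^\downarrow$. Extend them to such functions on $\mathbb R^{j-1}$, and put
$$g_j=(x_j-B_j)^+-(A_j-x_j)^+,\qquad \phi_S=\max\bigl(t_0-x_1,\ x_1-t_1,\ |g_2|,\dots,|g_n|\bigr).$$
Where $A_j\le B_j$, the equation $g_j=0$ means $A_j\le x_j\le B_j$. Induction on $j$ gives $S^\downarrow=\{\phi_S\le0\}$. So $F$ is described by $\min_S\phi_S\le0$.

Let $x$ have a C-multiplier of index $0$. Since $\ell\ne0$, Lemma 3(a) shows that the entry for this inequality is positive. By Lemma 3(b), a single $S$ carries all the weight, and $\phi_S(x)=0$. We have
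$$\dot g_j=\theta_j(\dot x_j-\dot B_j)+\theta_j'(\dot x_j-\dot A_j),\qquad\theta_j,\theta_j'\ge0.$$
Starting from $\dot x_1=-1$, we can therefore solve $\dot g_2=\dots=\dot g_n=0$ successively. If $x_1>t_0$, the first argument of $\phi_S$ has weight zero. Then $\dot\phi_S\le0$, which contradicts Lemma 3(a). Thus $x$ lies in the lowest face of $S^\downarrow$ and is a limit of local minimizers.

Conversely, let $x$ be a limit of local minimizers. Since $F$ agrees with $x+T_F(x)$ near $x$, some descent set is empty. So $x$ is M-stationary by Theorem 8.

If $\ell$ is constant on no edge of the triangulation, then all local minimizers are vertices, and their set is closed. ∎

Applying Theorem 19 to $T\cap[-1,1]^n$ shows that, for abs-linear constraints, Corollary 15(a) remains true when reformulations may not add variables $w$.

## 6 Conclusions

Under AKQ, or equivalently MPCC-ACQ, the part of weak, C- and M-stationarity that survives reformulation is determined by the descent sets of the tangent cone. M-stationarity can be removed when all of them are nonempty, C-stationarity when all are contractible, and weak stationarity when they have a common element. Between the first two cases, the best attainable index equals their connectivity.

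These are existence results. The formulations can be very large and need not satisfy MPCC-MFCQ. For nonlinear constraints they contain an equation with vanishing gradient, and AKQ is guaranteed only at the point under study. We do not know whether, for $\kappa\ge2$, the maximum in Theorem 14 is always attained by a reformulation whose fibers are all single points.
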